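# A sharp threshold for transposing well-conditioned mixed states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanizza, Grinko, Scharnhorst and Spilecki showed that preparing $k$ copies of the transpose of an arbitrary $d$-dimensional state, to fidelity $1-\epsilon$, takes $\Theta(kd^2/\epsilon)$ copies. We determine how far this can be improved for states of bounded condition number and small error, including the leading constant. For a state $\rho$ with eigenvalues $p_1\ge\dots\ge p_d>0$, the threshold is
$$N(\rho,k)=\inf_{0<z<p_d,\ w>p_1}\Big\{\frac wz\big(k+\operatorname{tr}(w-\rho)^{-1}\big)+\operatorname{tr}(\rho-z)^{-1}\Big\}.$$
With $n\ge(1+\delta)N$ copies, a measure-and-prepare channel that does not depend on $\rho$ has error exponentially small in $n/d$. With $n\le(1-\delta)N$ copies, every channel has error at least a positive constant on some state whose spectrum is close to that of $\rho$. Both statements are uniform in $d$ and $k$. Near the maximally mixed state, the threshold approaches $(\sqrt k+2d)^2$. The lower bound rests on showing that an accurate transposer forces the limiting spectra of two Jucys–Murphy elements to be separated.

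## 1 Introduction

When can $n$ copies of an unknown state $\rho$ on $\mathbb C^d$ be traded for $k$ copies of its transpose? Transposition is not completely positive, and any channel $\mathcal T$ attempting it incurs an error
$$\operatorname{err}(\mathcal T,\rho)=\tfrac12\big\|\mathcal T(\rho^{\otimes n})-(\rho^T)^{\otimes k}\big\|_1$$
on some inputs. For pure states, the optimal channel is known and is measure-and-prepare [BGSQ26]. For states of rank at most $r$, Fanizza, Grinko, Scharnhorst and Spilecki [FGSS26] proved that fidelity $1-\epsilon$ costs $\Theta(krd/\epsilon)$ copies. This is also the cost of cloning [FGSS26, JSO26].

Their lower bound counts the weight that the output places on the kernel of the target, so it says nothing about states whose eigenvalues are all comparable. Their purify–transpose–trace channel remains biased on such states. By the marginal formula of [BGSQ26], each of its output registers is in the state $(n\rho^T+dI)/(n+d^2)$. The same shrinking factor is optimal, for $n\ge d-1$, among channels that output an exactly depolarized transpose on every input [DQSM19, BGSQ26]. This leaves a question:

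*How few copies suffice when the input is well-conditioned?*

The answer is known when $d$ is fixed and $k\to\infty$. Kazi and Marvian [KM26] found the rate $n/k=p_1/p_2$ for qubits, and Yamaguchi and Tajima [YT26] found covariant conversion rates in any fixed dimension. Those rates are governed by Fisher information. We give the answer for all $d$ and $k$. When $k=O(d^2)$, it is governed by a different obstruction.

A lower bound at a given spectrum must allow some uncertainty, since a state known to equal $I/d$ can be transposed for free. For states $\rho,\sigma$ with decreasing spectra $p,p'$, put
$$\operatorname{dist}(\rho,\sigma)=\max\big\{\|p-p'\|_1,\ d|p_1-p_1'|,\ d|p_d-p_d'|\big\},$$
and let $\mathcal B_\eta(\rho)$ be the set of states within distance $\eta$ of $\rho$. Their eigenbases are unrestricted. Let $N(\rho,k)$ be as in the abstract.

**Theorem 1.1 (The transposition threshold).** *Fix $\kappa\ge1$ and $\delta,\eta\in(0,1)$. There are $c,C>0$, depending only on these parameters, such that the following hold for all $d\ge2$, all $n,k\ge1$, and every $\rho$ with $p_1/p_d\le\kappa$.*

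*(a) If $n\ge(1+\delta)N(\rho,k)$, a measure-and-prepare channel depending only on $(d,n,k)$ has error at most $Ce^{-cn/d}$ on $\rho$.*

*(b) If $n\le(1-\delta)N(\rho,k)$, every channel has error at least $c$ on some state in $\mathcal B_\eta(\rho)$.*

*(c) If $n\ge d^2$, every channel has error at least $e^{-Cn/d}$ on some state in $\mathcal B_\eta(\rho)$.*

For small $\eta$, the function $N$ varies by a factor $1+O(\eta^{1/3})$ over $\mathcal B_\eta(\rho)$. Thus (a) and (b) match locally at every well-conditioned spectrum. The constant in (b) comes from a compactness argument and is not explicit.

**Corollary 1.2 (Sample complexity).** *Fix $\kappa>1$ and $\delta\in(0,1)$. Let $n^*$ be the least number of copies allowing error at most $\epsilon$ on all states with $p_1/p_d\le\kappa$, and let $N_\kappa$ be the supremum of $N(\rho,k)$ over these states. For $\epsilon\le\epsilon_0(\kappa,\delta)$,*
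$$(1-\delta)N_\kappa\le n^*\le(1+\delta)N_\kappa+O_{\kappa,\delta}\big(d\log(1/\epsilon)\big).$$
*Moreover, $(\sqrt k+2d)^2\le N_\kappa\le\kappa(\sqrt k+2d)^2$.*

By the Fuchs–van de Graaf inequalities, the corollary also holds for infidelity. For example, when $\kappa$ is close to $1$ and $d$ is large, one sufficiently accurate transposed copy costs about $4d^2$ inputs, and $d^2$ such copies cost about $9d^2$ inputs.

### 1.1 Technical overview

**An upper bound.** From the outcome of Keyl's measurement we build an exactly unbiased estimator of the whole operator $\rho^{\otimes k}$, with explicit eigenvalues. If the measured Young diagram is $\lambda$, the estimator is positive on each output block $\mu$ with $\mu_1\le\lambda_d-d+2$. We prepare the transpose of those blocks. A contour integral shows that the remaining blocks have negligible weight once $n$ passes $N(\rho,k)$.

**A lower bound.** The main task is to show that no channel can avoid this condition on the diagrams. Let $X_m$ be the normalized sum of the swaps of one register with $m$ others. We filter the output of a transposer by a function of $X_{k-1}$ and keep one register. The resulting Choi matrix is positive. For ideal transposition, its role is played by $X_n-X_{k-1}$ times the filter.

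Integration by parts shows that these two operators have asymptotically the same pairing with every polynomial in $X_n$. Hence the limiting joint law of $(X_n,X_{k-1})$ lives on $\{u\ge u'\}$. We then compute this law and find that it dominates a multiple of the product of its marginals. The entire limiting spectrum of $X_n$ must therefore lie above that of $X_{k-1}$. The variables $z$ and $w$ in $N$ parametrize the two spectral edges.

### 1.2 Open problems

**Below the threshold.** We do not determine the optimal error when $n<N$, or the width of the transition.

**Other spectra.** As $p_d\to0$, the threshold diverges, while $O(kd^2/\epsilon)$ copies always suffice for fidelity $1-\epsilon$. The crossover is not covered by our theorem.

### 1.3 Related work

For $k=1$, our estimator is the debiased Keyl estimator of Pelecanos, Spilecki and Wright [PSW25], up to the treatment of equal rows. Its eigenvalues for general $k$ resemble the tableau formula for shifted Schur functions [OO97]. The tail bounds use the difference-operator method of [BC14].

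The link between Jucys–Murphy elements and free probability is due to Biane [Bia98], and the analysis in Step 4 below follows his treatment of semicircular convolution [Bia97]. Lemma 3.7 is a form of monotonicity of the right logarithmic derivative Fisher information [Pet96], which also underlies [KM26]. We claim no novelty for the fixed-dimension rate. Sharp fixed-dimension results for cloning appear in [FW26].

## 2 Preliminaries

### 2.1 Representation theory

Schur–Weyl duality gives $(\mathbb C^d)^{\otimes m}\cong\bigoplus_\lambda\mathcal P_\lambda\otimes\mathcal Q_\lambda$, with matrices acting on $\mathcal Q_\lambda$ by $q_\lambda$. *Weak Schur sampling* of $\rho^{\otimes m}$ returns $\lambda$ with probability $\dim(\mathcal P_\lambda)s_\lambda(p)$. *Keyl's measurement* [Key06] then measures $\mathcal Q_\lambda$ with the POVM
$$K_\lambda(V)\,dV=\dim(\mathcal Q_\lambda)\,q_\lambda(V)|\lambda\rangle\langle\lambda|q_\lambda(V)^\dagger\,dV,$$
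where $|\lambda\rangle$ is the highest weight vector and $dV$ is Haar measure.

The Gelfand–Tsetlin basis $|T\rangle$ of $\mathcal Q_\mu$ is indexed by semistandard tableaux. Up to scale, $|T\rangle$ is the unique vector that, for every $i$, lies in the $U(i)$-isotypic component labeled by the shape of $T_{\le i}$. The content of the box $(i,j)$ is $c(i,j)=j-i$.

We use the following facts about the Jucys–Murphy elements $Y_j=\sum_{i<j}(i\,j)$ [Juc74, OV96]. Their joint eigenprojectors $e_S$ are indexed by standard tableaux. The range of $e_S$ lies in the block labeled by the shape of $S$, and $Y_j$ acts on it as the content $c_j(S)$ of the box containing $j$. Also $e_S=e_Se_{S_{\le j}}$, and
$$\prod_{j=1}^k(t_j-Y_j)=\sum_{\pi\in S_k}\operatorname{sgn}(\pi)\,\pi\prod_{\text{cycles }O\text{ of }\pi}t_{\min O}.\tag{1}$$

An operator on $m$ registers is *invariant* if it commutes with every $U^{\otimes m}$. A transposer is *covariant* if conjugating its input by $U^{\otimes n}$ conjugates its output by $\bar U^{\otimes k}$. Haar averaging makes any channel covariant without increasing its worst error on $\mathcal B_\eta(\rho)$. In lower bounds we therefore take $\mathcal T$ covariant and $\rho=\operatorname{diag}(p)$.

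### 2.2 The threshold function

For $0<z<p_d$ and $w>p_1$, write $\Phi_\rho(z,w)$ for the expression minimized in $N(\rho,k)$. Then
$$\Phi_\rho(z,w)-n=\frac{v_k(w)-v_n(z)}z,\qquad\text{where } v_m(\zeta)=m\zeta+\sum_{j=1}^d\frac{\zeta}{\zeta-p_j}.\tag{2}$$

**Lemma 2.1.** *Let $\rho,\sigma$ have condition number at most $\kappa$.*

*(i) $\max\{kp_1/p_d,\ (\sqrt k+2d)^2\}\le N(\rho,k)\le(p_1/p_d)(\sqrt k+2d)^2$.*

*(ii) If $\Phi_\rho(z,w)\le2N(\rho,k)$, then $z\ge1/(10\kappa d)$.*

*(iii) If $\operatorname{dist}(\rho,\sigma)\le\eta$ and $\eta$ is small enough in terms of $\kappa$, then $N(\sigma,k)\le(1+O_\kappa(\eta^{1/3}))N(\rho,k)$.*

*Proof.* Minimizing first in $w$ and then in $z$ gives
$$\inf_{0<z<a,\ w>b}\Big\{\frac wz\Big(k+\frac d{w-b}\Big)+\frac d{a-z}\Big\}=\frac{(\sqrt{kb}+2\sqrt d)^2}{a}.$$
The choice $(a,b)=(p_d,p_1)$ bounds $N$ above. By Jensen's inequality, $a=b=1/d$ bounds it below. Together with $p_1\ge1/d$ and $w/z>p_1/p_d$, this proves (i).

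For (ii), we have $z\Phi_\rho\ge v_k(w)\ge(k+d^2)/d$, while $2N\le10\kappa(k+d^2)$.

For (iii), take $(z,w)$ as in (ii), put $t=\eta^{1/3}$, and move to $(z-t/d,\ w+t/d)$. This increases $\Phi_\rho$ by at most a factor $1+O(t)$. Both spectra now lie between the two arguments, at distance at least $t/(2d)$ from each. The derivative of $\Phi$ in each eigenvalue is thus $O(d^2/t^2)$. Replacing $\rho$ by $\sigma$ costs $O(d^2\eta/t^2)=O(tN)$. ∎

## 3 The threshold for transposition

### 3.1 Upper bounds via Keyl's measurement

Let $n\ge k$. For $\lambda\vdash n$, put $\ell_i=\lambda_i+d+1-2i$ and define an operator on $k$ registers by
$$D_\lambda=\frac{(n-k)!}{n!}\bigoplus_{\mu\vdash k}I_{\mathcal P_\mu}\otimes\sum_T\Big(\prod_{\square\in\mu}\big(\ell_{T(\square)}-c(\square)\big)\Big)|T\rangle\langle T|.$$

**Lemma 3.1 (An unbiased estimator of tensor powers).** *Let $\omega$ be a state on $\mathcal Q_\lambda$, and let $\omega_k$ be the $k$-register marginal of $(I/\dim\mathcal P_\lambda)\otimes\omega$. Then*
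$$\int\operatorname{tr}\big(K_\lambda(V)\omega\big)\,V^{\otimes k}D_\lambda V^{\dagger\otimes k}\,dV=\omega_k.$$

*Proof.* Let $g\succ0$. Factor $g^{1/2}U=VR$, with $U,V$ unitary and $R$ upper triangular with positive diagonal. Then
$$q_\lambda(g^{1/2})K_\lambda(U)q_\lambda(g^{1/2})=K_\lambda(V)\prod_iR_{ii}^{2\lambda_i}.$$
The map $U\mapsto V$ induces a diffeomorphism of the flag manifold. Its differential is conjugation by $R$ on matrices modulo upper triangular matrices, which has complex determinant $\prod_{i>j}R_{ii}/R_{jj}$. Hence $dU=\prod_iR_{ii}^{2(d+1-2i)}dV$.

Let $\Delta_i$ be the principal minor on the indices $i,\dots,d$. Set $\ell_0=0$ and $\Psi=\prod_i\Delta_i^{\ell_i-\ell_{i-1}}$. Since $V^\dagger gV=RR^\dagger$ and $\Psi(RR^\dagger)=\prod_iR_{ii}^{2\ell_i}$, integrating over $U$ gives
$$q_\lambda(g)=\int\Psi(V^\dagger gV)\,K_\lambda(V)\,dV.\tag{3}$$

For Hermitian $A$ and small $t$, expanding the log-determinants gives
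$$\log\Psi(I+tA)=\sum_{m\ge1}\frac{(-1)^{m-1}t^m}{m}\sum_{y\in[d]^m}\ell_{\min y}\,A_{y_1y_2}\cdots A_{y_my_1}.$$
By the exponential formula, the coefficient of $t^k$ in $\Psi(I+tA)$ is $\operatorname{tr}(A^{\otimes k}W)/k!$, where
$$W|y\rangle=\sum_{\pi\in S_k}\operatorname{sgn}(\pi)\Big(\prod_{\text{cycles }O}\ell_{\min_{j\in O}y_j}\Big)\pi|y\rangle.$$

We claim that $W=\frac{n!}{(n-k)!}D_\lambda$. Both sides commute with permutations, so it suffices to compare them on strings $y_1\le\dots\le y_k$. For these, (1) gives
$$W|y\rangle=\sum_S\prod_j\big(\ell_{y_j}-c_j(S)\big)\,e_S|y\rangle.$$
Let $m_i$ count the letters of $y$ that are at most $i$. The vector $e_{S_{\le m_i}}|y\rangle$ lies in the $U(i)$-isotypic component labeled by the shape of $S_{\le m_i}$. So does $e_S|y\rangle$, because $e_S$ commutes with $U(i)$. Thus a nonzero $e_S|y\rangle$ lies in $\mathcal P_\mu\otimes|T\rangle$, where $T$ is obtained from $S$ by replacing each $j$ with $y_j$. This proves the claim.

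Now pair (3) with $\omega$ at $g=I+tA$. The coefficient of $t^k$ on the left is $\binom nk\operatorname{tr}(A^{\otimes k}\omega_k)$. The lemma follows because the operators $A^{\otimes k}$ span the commutant of $S_k$. ∎

Let $\Pi_\lambda$ project onto the blocks $\mu\vdash k$ with $\mu_1\le\lambda_d-d+2$. On these blocks $c(\square)\le\ell_d\le\ell_i$, so $\Pi_\lambda D_\lambda\succeq0$. Lemma 3.1 also gives $\operatorname{tr}(\Pi_\lambda D_\lambda)=\operatorname{tr}(\Pi_\lambda\omega_k)\le1$. The following is therefore a channel.

> **The Keyl transposer $\mathcal T_{\rm K}$.**
> 1. Apply Keyl's measurement to the $n$ inputs, obtaining $(\lambda,V)$.
> 2. Prepare $\big(V^{\otimes k}\Pi_\lambda D_\lambda V^{\dagger\otimes k}\big)^T+\big(1-\operatorname{tr}(\Pi_\lambda D_\lambda)\big)I/d^k$.

Its analysis requires tail bounds for the first and last rows.

**Lemma 3.2.** *Let $\lambda$ be obtained by weak Schur sampling of $\rho^{\otimes m}$, and let $0<z<p_d$ and $w>p_1$. For $t>0$ and $0<s\le1/2$,*
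$$\mathbb E\,(1+t)^{\lambda_1+d-1}\le\frac{e^{tv_m(w)}}t,\qquad\mathbb E\,(1-s)^{\lambda_d}\le\frac{e^{-sv_m(z)}}{s^2z}.$$

*Proof.* Start from the polynomial identity
$$\sum_\lambda\dim(\mathcal P_\lambda)\det\big(p_i^{\lambda_j+d-j}\big)=\Big(\sum_ip_i\Big)^m\prod_{i<j}(p_i-p_j).$$
Multiply one variable by $1+t$, sum over the choice of variable, and divide by $\prod_{i<j}(p_i-p_j)$. Writing the right side as a sum of residues gives, for $t>-1$ and $t\ne0$,
$$\mathbb E\sum_i(1+t)^{\lambda_i+d-i}=\frac1t\oint(1+t\zeta)^m\prod_j\Big(1+\frac{t\zeta}{\zeta-p_j}\Big)\frac{d\zeta}{2\pi i\,\zeta}.$$
The contour encloses the $p_j$ but not $0$. Repeated eigenvalues are covered by continuity.

For the first bound, use the circle $|\zeta|=w$, which adds the positive residue $1/t$ at $0$. Then apply the triangle inequality and $1+x\le e^x$.

For the second, put $t=-s$ and use the circle through $z$ with center $1/s$. On it, $|1-s\zeta|=1-sz$ and $|\zeta|\ge z$. Each factor $1-s\zeta/(\zeta-p_j)$ is a real Möbius map, so its modulus is largest at one of the two real points of the circle. At $2/s-z\ge3$ the factor lies in $[0,1]$, and at $z$ it exceeds $1$. Bounding every factor by its value at $z$, and the radius by $1/s$, finishes the proof. ∎

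**Proposition 3.3 (Error of the Keyl transposer).** *For $n\ge k$, every full-rank $\rho$, and all $0<z<p_d$, $w>p_1$ and $0<t\le1$,*
$$\operatorname{err}(\mathcal T_{\rm K},\rho)^2\le\frac4{t^3z}\exp\Big(-\frac{tz}{1+t}\big(n-(1+t)\Phi_\rho(z,w)\big)\Big).$$

*Proof.* Let $\omega_{\lambda,k}$ be the $k$-register marginal of $\rho^{\otimes n}$ conditioned on $\lambda$. It commutes with $\Pi_\lambda$, and $\mathbb E\,\omega_{\lambda,k}=\rho^{\otimes k}$. By Lemma 3.1, the transpose of the output is obtained from $\rho^{\otimes k}$ by replacing the positive operator $\mathbb E\,(I-\Pi_\lambda)\omega_{\lambda,k}$ with another positive operator of the same trace. Thus
$$\operatorname{err}(\mathcal T_{\rm K},\rho)\le\Pr[\mu_1>\lambda_d-d+2]\le\mathbb E\,(1+t)^{(\mu_1+d-1-\lambda_d)/2},$$
where $\mu$ and $\lambda$ are weak Schur samples from the first $k$ registers and from all $n$ registers. Apply Cauchy–Schwarz and Lemma 3.2 with $s=t/(1+t)$. Finally, use $(1+t)v_k(w)-v_n(z)\le z\big((1+t)\Phi_\rho-n\big)$. ∎

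### 3.2 Lower bounds via Jucys–Murphy elements

In this subsection $d\to\infty$, and $x_i=dp_i$. Fix a compact interval $\mathcal I\subset(0,\infty)$. A sequence of smooth functions on $\mathcal I$ is *tame* if its derivatives of each order, including order zero, are bounded uniformly in $d$. A sequence of diagonal states is *regular* if the $x_i$ are distinct, lie in $\mathcal I$, and satisfy:

- **(R1)** $\sum_ip_i\delta_{x_i}$ converges weakly to a measure $\nu$, with $x_d\to a:=\min\operatorname{supp}\nu$ and $x_1\to b:=\max\operatorname{supp}\nu$.
- **(R2)** There is a tame $\psi$ with $\frac1d\sum_{j\ne i}(x_i-x_j)^{-1}=\psi(x_i)$ for all $i$.

**Lemma 3.4 (Regular spectra are dense).** *Let $\rho$ be a sequence of states with $d\to\infty$ and bounded condition number, and let $\eta>0$. Along a subsequence, there is a regular sequence $\sigma\in\mathcal B_\eta(\rho)$.*

*Proof.* Pass to a subsequence along which $x_1$, $x_d$ and $\frac1d\sum_i\delta_{x_i}$ converge. Approximate the limiting measure in Wasserstein distance $W_1$ by a finitely supported measure whose extreme atoms are $\lim x_d$ and $\lim x_1$. Translate it slightly to have mean $1$, and call it $\sum_l\theta_l\delta_{c_l}$, with all $\theta_l>0$.

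Let $\xi_1,\dots,\xi_m$ be the zeros of the rescaled Hermite polynomial $He_m(\sqrt m\,\xi)$. They lie in $[-2,2]$, and their empirical law tends to the semicircle law on that interval. They also satisfy Stieltjes' relation $\frac1m\sum_{j\ne i}(\xi_i-\xi_j)^{-1}=\xi_i/2$ [Sze75].

Choose integers $m_l\sim\theta_ld$ with sum $d$. Replace atom $l$ by the $m_l$ points $c_l+r\xi_i$, where the fixed $r>0$ is small enough to separate the clusters. Shift all points by $o(1)$ to make their sum $d$, and take them as the eigenvalues of $d\sigma$.

Condition (R1) holds. Near each cluster, the sum in (R2) is a linear function plus the smooth contribution of the other clusters. Gluing these with fixed cutoff functions gives a tame $\psi$. Finally, the $\ell_1$ distance between sorted spectra equals the $W_1$ distance between the empirical laws of the $x_i$. So $\operatorname{dist}(\rho,\sigma)\le\eta$ for a fine enough approximation, small $r$ and large $d$. ∎

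For regular states, the lower bound holds even when the spectrum is known exactly.

**Proposition 3.5 (A lower bound for regular spectra).** *Let $\rho$ be regular, and suppose $n/d^2\to\alpha$ and $k/d^2\to\beta$, where $0\le\beta<\alpha<\infty$. If covariant channels satisfy $\operatorname{err}(\mathcal T,\rho)\to0$, then $N(\rho,k)\le n+o(d^2)$.*

The hypotheses pass to subsequences, so it suffices to prove the conclusion along one. The proof has five steps.

**Step 1.** We set up a joint spectral law. On registers $0,1,\dots,n$, define
$$\tau(A)=\operatorname{tr}\big(A\rho^{\otimes(n+1)}\big),\qquad X_m=\frac1d\sum_{j=1}^m(0\,j).$$
The state $\tau$ is a trace on the commutant of $\rho^{\otimes(n+1)}$, which contains all invariant operators and all diagonal operators. On this algebra, the norms $\|A\|_{L^q}=\tau(|A|^q)^{1/q}$ satisfy Hölder's inequality.

The operator $dX_m$ is a Jucys–Murphy element, so it has norm at most $\lambda_1+d-1$ on the block $\lambda\vdash m+1$. Lemma 3.2 with $t=1$ and $w=2p_1$ gives, for $m\le n$,
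$$\tau\big(2^{d|X_m|}\big)\le e^{O(d)},\qquad\text{and hence}\qquad\|X_m\|_{L^d}=O(1).\tag{4}$$
Since $\tau$ is a trace, the formula
$$\int h(u)f(u')\,d\Gamma^{(d)}=\tau\big(h(X_n)f(X_{k-1})\big)$$
defines a probability measure on $\mathbb R^2$. By (4), a subsequence converges to a compactly supported measure $\Gamma$, against all continuous functions of polynomial growth. Denote its marginals by $\Gamma_\alpha$ and $\Gamma_\beta$.

**Step 2.** We replace polynomials in $X_m$ by bounded observables on register $0$. Write $e_{ij}=|i\rangle\langle j|$ on that register, and identify a function $\phi$ with $\sum_i\phi_ie_{ii}$, where $\phi_i=\phi(x_i)$. Define
$$(M_m\phi)_i=\frac m{d^2}x_i\phi_i+\sum_{j\ne i}p_j\frac{\phi_i+\phi_j}{x_i-x_j}.$$
If $\phi$ is tame and $m\le n$, these are the values of a tame function. Indeed, by (R2), the sum is the value at $x_i$ of
$$2x\phi\psi-\frac{d-1}d\phi-\frac1d\sum_j\frac{x\phi(x)-x_j\phi(x_j)}{x-x_j}+\frac1d(x\phi)'.$$

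**Lemma 3.6 (Integration by parts).** *Let $m\le n$, and let $B$ be an invariant operator on registers $0,\dots,m$ with $\|B\|_{L^1}=O(1)$ and $\|B\|_\infty\le d^{O(1)}$. For every fixed polynomial $h$ and tame $\phi$,*
$$\tau\big(B\,h(X_m)\,\phi\big)=\tau\big(B\cdot h(M_m)\phi\big)+o(1).$$

*Proof.* Let $A$ be invariant on these registers, and put $a_i=\tau(Ae_{ii})$. Let $E_{ij}$ be the sum of $|i\rangle\langle j|$ over registers $1,\dots,m$. Then $dX_me_{ii}=\sum_je_{ji}E_{ij}$.

For $i\ne j$, the generator $Q=e_{ij}+E_{ij}$ commutes with $A$. It also satisfies $\tau(QY)=(p_i/p_j)\tau(YQ)$ for every operator $Y$. Taking $Y=Ae_{ji}$ gives
$$(p_i/p_j-1)\,\tau(Ae_{ji}Q)=\tau\big(A[e_{ij},e_{ji}]\big)=a_i-a_j.$$
Since $e_{ji}Q=e_{jj}+e_{ji}E_{ij}$, it follows that
$$\tau(Ae_{ji}E_{ij})=\frac{p_ja_i-p_ia_j}{p_i-p_j}.$$
Multiply by $\phi_i/d$, sum, and add the terms with $i=j$. This gives the exact identity
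$$\tau(AX_m\phi)=\tau(A\cdot M_m\phi)+\tau(AZ),\qquad Z=\frac1d\sum_i\phi_ie_{ii}(E_{ii}-mp_i).$$

Apply this repeatedly with $A=BX_m^j$, and set $q=\lceil\log d\rceil$. Under $\tau$, each $E_{ii}$ is binomial with mean $O(d)$, so $\|Z\|_{L^q}=O(\sqrt{q/d})$. By Hölder's inequality and (4), each error term is at most
$$\|B\|_{L^1}^{1-(j+1)/q}\,\|B\|_\infty^{(j+1)/q}\,\|X_m\|_{L^q}^j\,\|Z\|_{L^q}=o(1).\qquad∎$$

**Step 3.** We use complete positivity to prove
$$\Gamma\{u<u'\}=0.\tag{5}$$

Fix a continuous $f:\mathbb R\to[0,1]$ and let $F=f(X_{k-1})$. Label the outputs of $\mathcal T$ by $0,\dots,k-1$, and define
$$\mathcal E(\omega)=\operatorname{tr}_{1,\dots,k-1}\big(\sqrt F\,\mathcal T(\omega)\sqrt F\big),\qquad G=d\sum_{i,j}e_{ij}\otimes\mathcal E^\dagger(|i\rangle\langle j|).$$
The map $\mathcal E$ is completely positive, trace non-increasing and covariant. So $G$ is an invariant operator on registers $0,\dots,n$, with $0\preceq G\preceq d^2I$. Moreover,
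$$\tau(Ge_{ii})=x_i\langle i|\mathcal E(\rho^{\otimes n})|i\rangle,$$
which gives $\|G\|_{L^1}=O(1)$. If $\mathcal T$ made no error on $\rho$, the right side would equal $x_i\tau(Fe_{ii})$.

Compare $G$ with the invariant operator
$$G_0=\frac{d^2}{n-k+1}(X_n-X_{k-1})F=\frac d{n-k+1}\sum_{j=k}^n(0\,j)F.$$
It meets the norm conditions of Lemma 3.6, by (4) and $\alpha>\beta$. Tracing out register $j$ replaces $(0\,j)$ by $\rho$ on register $0$, so $\tau(G_0e_{ii})=x_i\tau(Fe_{ii})$. Filtering and partial trace contract the trace norm. Hence
$$|\tau((G-G_0)\phi)|\le2\operatorname{err}(\mathcal T,\rho)\max_i|x_i\phi_i|=o(1)$$
for every tame $\phi$.

Let $h$ be a nonnegative polynomial. Take $\phi=h(M_n)1$ and apply Lemma 3.6 to both $G$ and $G_0$. We obtain
$$0\le\tau\big(Gh(X_n)\big)=\tau\big(G_0h(X_n)\big)+o(1)\longrightarrow\frac1{\alpha-\beta}\int(u-u')h(u)f(u')\,d\Gamma.$$
Since $\Gamma$ has compact support, the inequality extends to all continuous $h\ge0$. Choosing $h$ supported to the left of the support of $f$ proves (5).

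**Step 4.** We show that, for some $c>0$,
$$\Gamma\ge c\,\Gamma_\alpha\otimes\Gamma_\beta.\tag{6}$$

With respect to the weights $p_i$, the adjoint of $M_m$ sends $\phi$ to
$$\frac m{d^2}x_i\phi_i+\sum_{j\ne i}p_j\frac{\phi_i-\phi_j}{x_i-x_j}.$$
For polynomial $\phi$ this is a polynomial in $x_i$, since the omitted term $j=i$ is $x_i\phi'(x_i)/d$. When $m/d^2\to\gamma$, its coefficients converge to those of
$$L_\gamma\phi=\gamma x\phi+\int\frac{\phi(x)-\phi(y)}{x-y}\,d\nu(y).$$
Let $h,f$ be polynomials. Apply Lemma 3.6 with $(B,m)=(f(X_{k-1}),n)$, and then with $(B,m)=(I,k-1)$. Taking adjoints gives
$$\int h(u)f(u')\,d\Gamma=\int h(L_\alpha)f(L_\beta)1\,d\nu.\tag{7}$$
If $\beta=0$, then $L_\beta1=0$, so $\Gamma_\beta=\delta_0$ and (6) holds.

Let $g_\nu(w)=\int(w-x)^{-1}d\nu$, let $g_\gamma$ be the corresponding transform of $\Gamma_\gamma$, and put $H_\gamma(w)=\gamma w+g_\nu(w)$. For $r_w(x)=1/(w-x)$, direct calculation gives $(H_\gamma(w)-L_\gamma)r_w=\gamma$. So for each positive $\gamma\in\{\alpha,\beta\}$,
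$$r_w=\gamma\sum_{j\ge0}H_\gamma(w)^{-j-1}L_\gamma^j1\tag{8}$$
as a formal series in $1/w$ with polynomial coefficients.

Integrating (8) against $\nu$ gives $g_\nu(w)=\gamma g_\gamma(H_\gamma(w))$ for large $w$. The inverse of $H_\gamma$ near infinity is therefore
$$w_\gamma(\zeta)=\zeta/\gamma-g_\gamma(\zeta).$$
This function maps the upper half-plane to itself. By analytic continuation,
$$H_\gamma(w_\gamma(\zeta))=\zeta,\qquad g_\nu(w_\gamma(\zeta))=\gamma g_\gamma(\zeta)\qquad(\operatorname{Im}\zeta>0).\tag{9}$$
Taking imaginary parts in the first identity gives $\int|w_\gamma(\zeta)-x|^{-2}d\nu<\gamma$. By Cauchy–Schwarz, $|g_\gamma(\zeta)|\le\gamma^{-1/2}$.

Now suppose $\beta>0$. Apply $h(L_\alpha)$ to the two expansions (8), integrate using (7), and substitute $w=w_\beta(\zeta)$. The result is
$$\beta\int\frac{h(u)}{\zeta-u'}\,d\Gamma=\alpha\int\frac{h(u)}{\Omega(\zeta)-u}\,d\Gamma_\alpha,\qquad\Omega(\zeta)=\zeta+(\alpha-\beta)w_\beta(\zeta).$$
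This holds for large $\zeta$, and hence on the whole upper half-plane. There, $\Omega$ is bounded on bounded sets, and $\operatorname{Im}\Omega\ge-(\alpha-\beta)\operatorname{Im}g_\beta$. Thus, for $h\ge0$ and $\zeta$ in a fixed bounded set,
$$-\operatorname{Im}\int\frac{h(u)}{\zeta-u'}\,d\Gamma\ \ge\ c\,\big(-\operatorname{Im}g_\beta(\zeta)\big)\int h\,d\Gamma_\alpha,$$
with $c>0$ independent of $h$ and $\zeta$. Stieltjes inversion gives (6).

**Step 5.** By (5) and (6),
$$u_-:=\min\operatorname{supp}\Gamma_\alpha\ \ge\ \max\operatorname{supp}\Gamma_\beta=:u_+.$$
It remains to locate these edges.

On $(-\infty,u_-)$, the function $w_\alpha$ is real analytic with positive derivative, and its image is an open half-line extending to $-\infty$. By (9), $g_\nu$ extends analytically across this half-line with real values. So the half-line misses $\operatorname{supp}\nu$. Every $\zeta<u_-$ therefore equals $H_\alpha(z)$ for some $z<a$.

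Likewise, if $\beta>0$, every $\zeta>u_+$ equals $H_\beta(w)$ for some $w>b$. If $\beta=0$, then $H_0(w)\to0=u_+$ as $w\to\infty$. In either case, for each $\epsilon'>0$ there are $z<a$ and $w>b$ with
$$H_\alpha(z)\ge H_\beta(w)-\epsilon'.$$
We have $H_\beta(w)>0$ and $H_\alpha(z)\le\alpha z-1/(b-z)$. For small $\epsilon'$, this forces $z\ge z_0$, where $z_0>0$ depends only on $\alpha$ and $b$.

By (R1), the pair $(z/d,w/d)$ is admissible in the definition of $N$ for large $d$. Also $v_n(z/d)/d\to1+H_\alpha(z)$ and $v_k(w/d)/d\to1+H_\beta(w)$. So (2) gives
$$\limsup\frac{N(\rho,k)-n}{d^2}\le\frac{H_\beta(w)-H_\alpha(z)}z\le\frac{\epsilon'}{z_0}.$$
Letting $\epsilon'\to0$ proves Proposition 3.5. ∎

### 3.3 Lower bounds via Fisher information

The remaining regimes follow from one inequality. Let $J$ be the sum of $|1\rangle\langle d|$ over the output registers.

**Lemma 3.7.** *Let $\mathcal T$ be covariant, let $\rho=\operatorname{diag}(p)$, possibly singular, and let $\omega=\mathcal T(\rho^{\otimes n})$. For every operator $B$,*
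$$|\operatorname{tr}([B,J]\omega)|^2\le(1-p_d/p_1)^2\,np_1\operatorname{tr}(BB^\dagger\omega).$$

*Proof.* Let $R=\rho^{\otimes n}$, and let $E$ be the sum of $|d\rangle\langle1|$ over the inputs. Differentiating covariance and complexifying gives $\mathcal T([E,R])=-[J,\omega]$. Also $[E,R]=(1-p_d/p_1)ER$ and $\operatorname{tr}(E^\dagger ER)=np_1$. Apply Cauchy–Schwarz to $\operatorname{tr}(\mathcal T^\dagger(B)ER)$, and use $\mathcal T^\dagger(B)\mathcal T^\dagger(B)^\dagger\preceq\mathcal T^\dagger(BB^\dagger)$. ∎

**Lemma 3.8 (Many outputs).** *Suppose that $k/d\to\infty$ and that $\chi=p_1/p_d$ stays in a compact subset of $(1,\infty)$. If covariant channels satisfy $\operatorname{err}(\mathcal T,\rho)\to0$, then $n\ge(1-o(1))\chi k$.*

*Proof.* Fix a large $L$. Let $\Pi$ be the spectral projector of $J^\dagger J$ onto $[0,Lkp_d]$, and put $B=\Pi J^\dagger$. Then $BJ=BB^\dagger$ and $JB=B^\dagger B$, and both have norm at most $Lkp_d$.

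In the state $\rho^{\otimes k}$, the observable $J^\dagger J$ has mean $kp_d$ and second moment $kp_d+k(k-1)p_d(p_1+p_d)$. Therefore
$$S:=\operatorname{tr}(BB^\dagger\rho^{\otimes k})\ge(1-O(1/L))\,kp_d.$$
Since $\rho^{\otimes k}J=\chi J\rho^{\otimes k}$, we also have $\operatorname{tr}([B,J]\rho^{\otimes k})=(1-\chi)S$. Replacing $\rho^{\otimes k}$ by the actual output changes both expectations by $o(kp_d)$. Lemma 3.7 now gives $np_1\ge(1-o(1))\chi^2S$. Let $L\to\infty$. ∎

For the next lemma, put $\rho_t=\rho+tp_d(|1\rangle\langle1|-|d\rangle\langle d|)$. This state lies in $\mathcal B_\eta(\rho)$ for $0\le t\le\eta$.

**Lemma 3.9 (The error exponent).** *For each $\eta\in(0,1)$ there is $\theta>0$ such that the worst error $\epsilon$ of any channel on any $\mathcal B_\eta(\rho)$ satisfies*
$$(2\epsilon)^\theta\ge\frac{e^{-4n/d}}{16nd}.$$

*Proof.* By discarding outputs and averaging, assume that $k=1$ and $\mathcal T$ is covariant. Consider the matrix polynomial $P(t)=\mathcal T(\rho_t^{\otimes n})-\rho_t$. Its trace norm is at most $2\epsilon$ on $[0,\eta]$. On the complex disc $|t|\le2$ it is at most $4e^{4n/d}$, because $\|\rho_t\|_1\le1+4/d$. The two-constants theorem [Ran95] gives
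$$y:=\|P(1)\|_1\le(2\epsilon)^\theta\cdot4e^{4n/d},$$
where $\theta>0$ is the harmonic measure of $[0,\eta]$, seen from $1$ in the slit disc.

The state $\rho_1$ has smallest eigenvalue $0$ and largest eigenvalue $p'\ge1/d$. If $y\le p'/2$, Lemma 3.7 with $B=|d\rangle\langle1|$ gives $(p'/2)^2\le np'y$. In either case, $y\ge1/(4nd)$. ∎

### 3.4 Proof of the main results

*Proof of Theorem 1.1.* For (a), take $t=\delta/4$ and choose $(z,w)$ with $\Phi_\rho\le(1+t)N$. Then $n-(1+t)\Phi_\rho\ge\delta n/5$, and $z\ge1/(10\kappa d)$ by Lemma 2.1. Proposition 3.3 bounds the error by $C\sqrt d\,e^{-cn/d}$. The factor $\sqrt d$ can be absorbed because $n/d\ge d$.

Part (c) follows from Lemma 3.9, since $n\ge d^2$ implies $nd\le(n/d)^3$.

Suppose (b) fails. Then there is a sequence of instances with $n\le(1-\delta)N(\rho,k)$, and covariant channels whose worst error on $\mathcal B_\eta(\rho)$ tends to $0$. Along a subsequence, one of three cases holds.

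- *Both $d$ and $k$ are bounded.* Then $n$ is bounded, contradicting Lemma 3.9.

- *$k/d^2\to\infty$.* Then $N=(1+o(1))kp_1/p_d$. The condition number of $\rho_\eta$ lies between $(p_1/p_d)/(1-\eta)$ and $(\kappa+1)/(1-\eta)$. Lemma 3.8 applied to $\rho_\eta$ gives a contradiction.

- *$d\to\infty$ and $k/d^2\to\beta<\infty$.* Lemmas 3.4 and 2.1(iii), used with a small enough radius, give a regular sequence $\sigma\in\mathcal B_\eta(\rho)$ with $N(\sigma,k)\ge(1-\delta/2)N(\rho,k)$. Thus $N(\sigma,k)-n=\Omega(d^2)$. Replace $n$ by $\max(n,k+d^2)$, letting the channel discard the extra inputs. The gap persists, because $N(\sigma,k)\ge k+4d^2$. Along a further subsequence, $n/d^2\to\alpha\in(\beta,\infty)$. This contradicts Proposition 3.5. ∎

*Proof of Corollary 1.2.* The upper bound follows from Theorem 1.1(a), and the estimates on $N_\kappa$ follow from Lemma 2.1(i).

For the lower bound, choose $\rho$ nearly attaining $N_\kappa$, and let $\rho'=(1-s)\rho+sI/d$. For a small $s=s(\kappa,\delta)>0$, Lemma 2.1(iii) gives $N(\rho',k)\ge(1-\delta/2)N_\kappa$. With $\eta=s(\kappa-1)/(\kappa+1)$, every state in $\mathcal B_\eta(\rho')$ has condition number at most $\kappa$. Apply Theorem 1.1(b) to $\rho'$ with $\delta/2$ in place of $\delta$. ∎

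## 4 Classical transmission and cloning

**Classical transmission.** Theorem 1.1 also holds for the task of turning $\rho^{\otimes n}$ into $\rho^{\otimes k}$ using only measure-and-prepare channels. Indeed, transposing every prepared state converts such a channel into a measure-and-prepare transposer with the same error, and conversely. So $N(\rho,k)$ is also the threshold for sending $k$ copies of a well-conditioned state through a classical message. Allowing a transposer to act coherently does not lower its threshold.

**Cloning.** The equality of cloning and transposition complexities in [FGSS26] fails in both directions for states with $p_1/p_d\le\kappa$, where $\kappa>1$ is fixed. Take $k=1$.

To clone, insert $I/d$ at a uniformly random position, in the spirit of sample amplification [AGSV20]. In the eigenbasis of $\rho$, the likelihood ratio of the output to $\rho^{\otimes(n+1)}$ is an average of $n+1$ independent variables with mean $1$ and variance at most $\kappa$. The error is thus at most $\frac12\sqrt{\kappa/(n+1)}$. At small constant error, cloning takes $O(1)$ copies, while transposition takes at least $(1-\delta)4d^2$.

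In the other direction, we use the angle argument of [Ras03]. Take two states of the class with root fidelity $1-c/n$, for a small constant $c$. The Bures angle between their $(n+1)$-th tensor powers exceeds that between their $n$-th powers by $\Omega(1/n)$. Channels do not increase this angle, so every cloner has trace-distance error $\Omega(1/n^2)$. At error $2^{-d}$, cloning therefore takes $2^{\Omega(d)}$ copies, while transposition takes $O(d^2)$.
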